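\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Interventions for Ranking with Overlapping Groups:\\ A Sharp Threshold at $\log_2 p$ Auxiliary Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit bias leads evaluators to underestimate members of some social groups, and it can compound for people who belong to several of them.
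Celis, Mehrotra, and Vishnoi proposed to counter it in rankings by requiring a minimum number of members of each of $p$ groups in every prefix.
They stated that suitable requirements always recover the optimal latent utility.
We show that this fails for overlapping groups, and we characterize the group structures for which it holds.
We then ask how many \emph{auxiliary} groups, defined in advance from the original memberships, must also be constrained to restore it.
For $p\ge3$ the answer is exactly $\lceil\log_2(p+1)\rceil$, whereas subset selection without prefix constraints needs exactly $2^p-p-1$.
The threshold is sharp.
With two fewer auxiliary groups, however they are defined, the best constraints recover only an exponentially small fraction of the optimal utility in the worst case.
This holds even if the bias against each group is bounded by an arbitrarily mild constant, and even if the constraints are chosen with full knowledge of the utilities and biases.
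\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Implicit bias causes equally qualified people to be evaluated differently because of the groups they belong to~\cite{WW97}.
It harms those who are underestimated, and it also costs the institution that relies on the evaluations.
In hiring, for instance, a recruiter who ranks applicants by perceived ability may put weaker applicants at the top of the list.

A common response is to require representation, as the Rooney Rule does.
Kleinberg and Raghavan~\cite{KR18} model bias as a factor that scales down the true, or \emph{latent}, utility of the candidates in one group.
They identify conditions under which such a rule raises the latent utility of a shortlist.
Celis, Mehrotra, and Vishnoi~\cite{CMV20} extend the model to rankings and to $p$ overlapping groups, whose bias factors multiply.
Their interventions, called $L$-constraints, put a lower bound on the number of members of each group in each prefix of the ranking.
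Their first theorem states that, for any latent utilities, some $L$-constraints make the biased recruiter output a ranking of optimal latent utility.

Overlap creates a difficulty.
One candidate who belongs to two groups can meet two requirements, which frees a later position for a candidate who faces no bias.
A biased recruiter may prefer this outcome, and lower bounds on the two groups cannot forbid it while allowing the optimal ranking.
Section~\ref{sec:examples} gives an example with four candidates.

One can respond by constraining all $2^p$ intersections of the groups, as Mehrotra, Pradelski, and Vishnoi~\cite{MPV22} do for subset selection.
A ranking, however, can be constrained at every position, so far fewer groups might be enough.

\smallskip
\emph{For which overlapping groups do prefix constraints undo implicit bias? When they do not, how many further groups must be constrained?}

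\subsection{Our contributions}

We first characterize the group structures for which $L$-constraints always recover the optimal latent utility (Theorem~\ref{thm:char}).
If items may belong to no group, the condition is that the indicator of every union of groups is a nonnegative combination of the indicators of the groups.
This confirms \cite[Theorem 3.1]{CMV20} for disjoint and nested groups, and shows that it is false in general.

We then allow the policy maker to define $q$ auxiliary groups, each a union of intersections, before the utilities and biases are known.
For $p\ge 3$, exact recovery is possible if and only if $q\ge\lceil\log_2(p+1)\rceil$ (Theorem~\ref{thm:log}).
The optimal auxiliary groups depend only on \emph{how many} groups an item belongs to.
The saving is due to the prefix constraints: if only the final counts are constrained, then exactly $2^p-p-1$ auxiliary groups are needed.

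Our main result is that settling for approximate recovery saves at most one auxiliary group (Theorem~\ref{thm:threshold}).
If $2^q\le\kappa p$ for a constant $\kappa<1$, then for every choice of auxiliary groups there is an instance on which all constraints recover at most a $2^{-\Omega(p)}$ fraction of the optimal utility.
The bias parameters of this instance can all be taken above any fixed $\beta_0<1$.

\subsection{Related work}

Representation constraints have been studied as a remedy for biased evaluations in selection~\cite{KR18}, in ranking~\cite{CMV20}, under group-dependent noise~\cite{EGGL20}, and over repeated rounds~\cite{CHMV21}.
Algorithms for ranking under given prefix constraints appear in~\cite{CSV18}.
Our concern is what such constraints can achieve.

The closest work after~\cite{CMV20} is~\cite{MPV22}, which studies subset selection with i.i.d.\ utilities and constraints fixed before the draw.
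It shows that lower bounds on two overlapping groups lose a constant fraction of the utility; the fraction recovered can be as low as $8/9$ for uniform utilities.
It also shows that lower bounds on all intersections recover nearly everything.
It quotes the exact recovery theorem of~\cite{CMV20} for utility-dependent constraints on rankings.
Our impossibility results apply to that larger class of constraints, allow auxiliary groups, and give an exponentially small fraction.
Our positive result replaces the $2^p$ intersections by $p+\lceil\log_2(p+1)\rceil$ groups, constrained at every prefix.

Carvalho, Pradelski, and Williams~\cite{CPW} show that nonintersectional policies generically fail to produce representative outcomes.
S\"onmez and Yenmez~\cite{SY} study the complementarities that arise when one person counts toward several reserves.
The same complementarity drives our negative results.

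We use several classical ideas.
Our auxiliary groups are the check bits of Berger's code~\cite{Berger61}.
That code is known to use the fewest check bits that make all codewords incomparable.
Incomparability is not necessary for recovery, so this fact does not imply our lower bounds.
Our proofs also use pumping as in vector addition systems~\cite{KM69}, Lubell's random chain~\cite{Lubell66}, and the Sauer--Shelah lemma~\cite{Sauer72,Shelah72}.
Proposition~\ref{prop:iso} is a variant of the isolation lemma~\cite{MVV87} for nearly optimal sets; see also~\cite{BV06}.

\section{Ranking problem, bias model, and interventions}

\subsection{Ranking problem}

There are $m$ items with latent utilities $w_i\ge0$, and $n\le m$ positions with discounts $v_1\ge\dots\ge v_n\ge0$.
A ranking $x$ places distinct items $x(1),\dots,x(n)$ in the positions.
Its latent utility is
\[
\cW(x,v,w)\coloneqq\sum\nolimits_{k=1}^n v_k\,w_{x(k)}.
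\]
Subset selection is the case $v_k=1$, and discounted cumulative gain (DCG) is the case $v_k=1/\log_2(k+1)$.
Let $x^\star$ list the best $n$ items in nonincreasing order of latent utility.
We call a ranking \emph{optimal} if its latent utility equals that of $x^\star$.

\subsection{Groups and a model for implicit bias}

There are groups $G_1,\dots,G_p\subseteq[m]$.
The \emph{type} of item $i$ is $T_i\coloneqq\{s\in[p]:i\in G_s\}$.
An \emph{instance} consists of $m$, $n$, $v$, $w$, and the types.
As in~\cite{CMV20}, bias parameters $\beta\in(0,1)^p$ determine the observed utilities
\[
\hat w_i\coloneqq b(T_i)\,w_i,\qquad\text{where}\quad b(T)=b_\beta(T)\coloneqq\prod\nolimits_{s\in T\cap[p]}\beta_s.
\]

\subsection{Intervention constraints}

A \emph{labeling with $q$ auxiliary groups} is a map $c$ that assigns to each $T\subseteq[p]$ a label $c(T)\subseteq\{p+1,\dots,p+q\}$.
It defines the groups $G_s\coloneqq\{i:s\in c(T_i)\}$ for $s>p$, and the \emph{extended types} $\overline T\coloneqq T\cup c(T)$.
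Auxiliary groups carry no bias of their own.
The setting of~\cite{CMV20} is $q=0$.

For $L\in\mathbb{Z}_{\ge0}^{n\times(p+q)}$, let $\cK(L)$ be the set of rankings $x$ with
\[
|\{j\le k: x(j)\in G_s\}|\ \ge\ L_{ks}\qquad\text{for all }k\in[n],\ s\in[p+q].
\]
We consider only $L$ with $\cK(L)\neq\emptyset$.
An \emph{outcome} of $L$ is any maximizer of $\cW(x,v,\hat w)$ over $\cK(L)$.
The constraints proposed in~\cite{CMV20} are the prefix counts of $x^\star$:
\[
L^\star_{ks}\coloneqq|\{j\le k:x^\star(j)\in G_s\}|.
\]

\section{Theoretical results}

\noindent\textbf{Notation.}
For a vector $a$ and a set $S$ of indices, $a(S)\coloneqq\sum_{s\in S}a_s$.
The binary entropy function, in bits, is $H$.

\subsection{When $L$-constraints recover the optimal latent utility}

Let $\cT\subseteq2^{[p+q]}$ be the nonempty family of extended types that items may have.
Its \emph{slack set} $R$ is the smallest subset of $[p+q]$ such that
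\begin{equation}\label{eq:closure}
Y\setminus X\subseteq R\ \Longrightarrow\ X\setminus Y\subseteq R\qquad\text{for all }X,Y\in\cT.
\end{equation}
It is obtained from $\emptyset$ by adding $X\setminus Y$ whenever \eqref{eq:closure} is violated.
Informally, $R$ consists of the groups in which a recruiter can get ahead of the requirements.
We say that $X,Y\in\cT$ are in the same \emph{class} if $X\setminus R=Y\setminus R$.

\begin{theorem}\label{thm:char}
The following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every instance with extended types in $\cT$ and every $\beta\in(0,1)^p$, some $L$ has an optimal outcome.
\item For every such instance and every $\beta\in(0,1)^p$, every outcome of $L^\star$ is optimal.
\item For every $B\subseteq[p]$ there is $\lambda\in\mathbb{R}_{\ge0}^R$ such that the function $T\mapsto\ind[T\cap B\ne\emptyset]-\lambda(T\cap R)$ is constant on each class.
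\end{enumerate}
\end{theorem}

\noindent
We call such a family \emph{recoverable}. The theorem has the following consequences.
\begin{enumerate}[itemsep=0pt]
\item If $\emptyset\in\cT$, then $R=\bigcup\cT$ and there is one class, on which the constant in (iii) is $0$.
So (iii) says that the indicator of each union $\bigcup_{s\in B}G_s$ is a nonnegative combination of group indicators.
\item This condition holds if every two groups are disjoint or nested.
It also holds for $\cT=\{\emptyset,\{1,2\},\{1,3\},\{2,3\}\}$, where the union of two or more groups is half the sum of all three.
It fails for $\cT=2^{[p]}$ when $p\ge2$.
\item If $\cT$ is an antichain, then $R=\emptyset$ and all classes are singletons. So every antichain is recoverable.
\end{enumerate}

\begin{remark}
Theorem~3.1 of~\cite{CMV20} asserts exact recovery for arbitrary groups.
Case~B of its proof moves an item that belongs to more groups to a later position, and assumes that prefix counts do not fall; they can.
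The proof also omits the case of incomparable types.
The other two theorems of that paper concern disjoint groups and do not depend on this one.
\end{remark}

\noindent\emph{Proof sketch of Theorem~\ref{thm:char}.}
Condition (iii) yields nonnegative prices on the groups that offset the bias within each class.
Under $L^\star$ the recruiter cannot change the class at any position, and the prices show that exceeding a requirement does not pay.
If there are no such prices, Farkas' lemma gives a profitable exchange of types.
The recruiter builds up slack once and then repeats the exchange.
The proof is in Section~\ref{sec:proofchar}.

\subsection{Logarithmically many auxiliary groups are necessary and sufficient}

We now allow all $2^p$ types.
A labeling is \emph{exact} if the family $\{\overline T:T\subseteq[p]\}$ is recoverable.

\begin{theorem}\label{thm:log}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
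\item For $p\ge3$, the least number of auxiliary groups in an exact labeling is $\lceil\log_2(p+1)\rceil$. For $p=2$ it is $1$.
\item Suppose that $v_k=1$ for all $k$ and that only the final counts may be constrained, so $L_{ks}=0$ for $k<n$.
Then the least number of auxiliary groups with which every instance and every $\beta$ admit constraints with an optimal outcome is $2^p-p-1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Simple auxiliary groups.}
The \emph{Berger labeling} puts item $i$ in the $t$-th auxiliary group if the $t$-th binary digit of $p-|T_i|$ is $1$.
Under this labeling, prefix constraints can enforce any sequence of types that the items can realize (Lemma~\ref{lem:berger}).
They can therefore implement any allocation of positions to intersections, including utility-independent ones such as the proportional allocation of~\cite{MPV22}.

\smallskip
\noindent\emph{Proof sketch of Theorem~\ref{thm:log}.}
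The Berger labeling makes the extended types an antichain.
Conversely, suppose that $2^q\le p$.
A dimension count based on Theorem~\ref{thm:char} shows that an exact labeling has at least $2^p-q$ classes.
But every maximal chain of types repeats a label, which leaves at most $2^p-p$ classes.
The proof is in Section~\ref{sec:prooflog}.

\subsection{Fewer auxiliary groups recover an exponentially small fraction}

\begin{theorem}\label{thm:threshold}
Let the discount be constant or DCG.
For all $\kappa,\beta_0\in(0,1)$ there are $\gamma>0$ and $p_0$ with the following property.
If $p\ge p_0$ and $2^q\le\kappa p$, then for every labeling with $q$ auxiliary groups there are an instance and parameters $\beta\in(\beta_0,1)^p$ such that every outcome $\tilde x$ of every $L$ satisfies
\[
\frac{\cW(\tilde x,v,w)}{\cW(x^\star,v,w)}\ \le\ 2^{-\gamma p}.
\]
Moreover, any given $\gamma<1$ is attained when $\kappa$ and $\beta_0$ are small enough.
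\end{theorem}

\noindent
If $q\le\lceil\log_2(p+1)\rceil-2$, then $2^q\le p/2$, so the theorem applies.
Removing two auxiliary groups therefore takes the best possible guarantee from $1$ to $2^{-\Omega(p)}$.
The next result shows that the exponential order is correct and that $\gamma$ cannot exceed $1$.

\begin{proposition}\label{prop:partial}
Let $1\le 2^q\le p+1$.
There is a labeling with $q$ auxiliary groups such that every instance has constraints whose outcomes, for all $\beta$, have latent utility at least $2^{-(p+1-2^q)}\,\cW(x^\star,v,w)$.
\end{proposition}

\noindent
In particular, if the bias is unrestricted and $2^q=o(p)$, then the best guarantee is $2^{-(1-o(1))p}$.
To first order in the exponent, the auxiliary groups then add nothing.

\smallskip
\noindent\emph{Proof sketch of Theorem~\ref{thm:threshold}.}
When labels are scarce, many types can be enlarged in many directions without changing their label.
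We give high utility to items of these types and add many items of low utility.
By replacing at most $p$ good items with items of larger types, the recruiter gains slack in many groups.
The slack can then be spent on a much less biased item with the same label.
A good item survives only if it is nearly the least biased one that the slack allows in its position.
For random bias parameters, few types have this property.
The proof is in Section~\ref{sec:proofthreshold}.

\section{Worked examples}\label{sec:examples}

\subsection{Two overlapping groups}

Let $n=2$, $v=(3,2)$, and $\beta_1=\beta_2=1/4$. There are four items.
\begin{center}
\begin{tabular}{c|cccc}
item & $1$ & $2$ & $3$ & $4$\\\hline
type & $\{1\}$ & $\{2\}$ & $\emptyset$ & $\{1,2\}$\\
latent utility & $10$ & $9$ & $8$ & $7$\\
observed utility & $5/2$ & $9/4$ & $8$ & $7/16$
\end{tabular}
\end{center}
The only optimal ranking is $(1,2)$, and its observed utility is $12$.
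Each prefix count of the ranking $(4,3)$ is at least the corresponding count of $(1,2)$, and its observed utility exceeds $16$.
So no constraints on $G_1$ and $G_2$ have an optimal outcome.
With the auxiliary group $G_1\cup G_2$, the constraints $L^\star$ exclude item $3$, and the outcome is $(1,2)$.

\subsection{Three or more groups}

For $p=3$ the Berger labeling adds two groups: the items in at most one of the original groups, and the items in an even number of them.
By Theorem~\ref{thm:log}, no single auxiliary group suffices.
For $p=7$, three auxiliary groups suffice with prefix constraints, while $120$ are needed without them.

\section{Discussion and limitations}

As in~\cite{CMV20}, exact recovery uses constraints that depend on the latent utilities.
Theorems~\ref{thm:char} and~\ref{thm:log} therefore describe what a family of interventions can express.
They do not say how to estimate the right constraints.
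We count constrained groups, and each of these may carry up to $n$ inequalities.

The labeling is fixed before the instance and the bias.
The exchange in the proof of Theorem~\ref{thm:threshold} preserves the label at every position.
That theorem thus holds under arbitrary further restrictions on the sequence of labels, including upper bounds on auxiliary groups.
Upper bounds on all the \emph{original} groups are different.
They amount to adding the $p$ complements as auxiliary groups, which produces an antichain.

Theorem~\ref{thm:threshold} is a worst-case, asymptotic statement.
Its instances have exponentially many items, and our value of $\gamma$ is very small when the bias is mild.
The utilities may be taken i.i.d.\ (Remark~\ref{rem:iid}), but the population of each type is still chosen adversarially.
We have not measured the loss on real data.

\section{Conclusion and future directions}

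Prefix lower bounds on overlapping groups do not in general undo implicit bias.
They do so once $\lceil\log_2(p+1)\rceil$ auxiliary groups record the number of memberships of each item, and with two fewer groups they can lose almost all the utility.
We leave open the exact exponent when $2^q=\kappa p$, and the best guarantee when $2^q$ is only slightly below $p+1$.
It would also be useful to know the complexity of testing condition (iii) of Theorem~\ref{thm:char} for a given family.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:char}}\label{sec:proofchar}

Let $\cC\subseteq\mathbb{R}^{\cT}$ be the cone generated by the class indicators, their negatives, and the functions $T\mapsto-\ind[s\in T]$ for $s\in R$.
It is closed and convex.
A function $g$ lies in $\cC$ exactly when $g(T)+\lambda(T\cap R)$ is constant on each class for some $\lambda\ge0$.

If $\beta\in\{0,1\}^p$ has zero set $B$, then $b_\beta(T)=1-\ind[T\cap B\neq\emptyset]$.
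So (iii) says that $b_\beta\in\cC$ for all $\beta\in\{0,1\}^p$.
By multilinearity, every $b_\beta$ with $\beta\in(0,1)^p$ is a convex combination of these functions.
Conversely, each of them is a limit of such $b_\beta$.
Hence (iii) holds if and only if $b_\beta\in\cC$ for all $\beta\in(0,1)^p$.
Clearly (ii) implies (i).

\paragraph{(iii) implies (ii).}
Fix $\beta$, and choose $\lambda\ge0$ such that $b(T)+\lambda(T\cap R)$ is constant on each class.
Let $x\in\cK(L^\star)$, and let $X_k$ and $Y_k$ be the extended types of $x(k)$ and $x^\star(k)$.

We claim that $X_k$ and $Y_k$ are in the same class for every $k$.
Suppose this holds before position $k$.
For $s\notin R$, the two rankings then have equally many members of $G_s$ in the first $k-1$ positions.
The constraint at position $k$ gives $Y_k\setminus X_k\subseteq R$, and \eqref{eq:closure} gives $X_k\setminus Y_k\subseteq R$.
This proves the claim. It follows that, for each $k$,
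\begin{equation}\label{eq:price}
\sum_{j\le k}\big(b(Y_j)-b(X_j)\big)=\sum_{s\in R}\lambda_s\Big(|\{j\le k:s\in X_j\}|-L^\star_{ks}\Big)\ge0.
\end{equation}

Let $A$ and $A^\star$ be the sets of the top $k$ items in $x$ and $x^\star$.
Put $\tau\coloneqq w_{x^\star(k)}\ge0$ and $b_{\min}\coloneqq\prod_s\beta_s>0$. Then
\begin{align}
\hat w(A^\star)-\hat w(A)
&=\sum_{i\in A^\star\setminus A}b(T_i)(w_i-\tau)+\sum_{i\in A\setminus A^\star}b(T_i)(\tau-w_i)+\tau\sum_{j\le k}\big(b(Y_j)-b(X_j)\big)\notag\\
&\ge b_{\min}\big(w(A^\star)-w(A)\big).\label{eq:gap}
\end{align}
Here we used \eqref{eq:price}, the equality $|A|=|A^\star|$, and the fact that all terms in the first two sums are nonnegative.
Multiply \eqref{eq:gap} by $v_k-v_{k+1}\ge0$, with $v_{n+1}\coloneqq0$, and sum over $k$. This gives
\[
\cW(x^\star,v,\hat w)-\cW(x,v,\hat w)\ \ge\ b_{\min}\big(\cW(x^\star,v,w)-\cW(x,v,w)\big)\ \ge\ 0.
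\]
If $x$ is an outcome, the left side is at most $0$, because $x^\star\in\cK(L^\star)$. So $x$ is optimal.

\paragraph{(i) implies (iii).}
Suppose that $b=b_\beta\notin\cC$ for some $\beta\in(0,1)^p$.
By Farkas' lemma there is $z\in\mathbb{R}^{\cT}$ that sums to zero on each class and satisfies
\[
\sum\nolimits_{T\ni s}z_T\ge0\quad(s\in R),\qquad\qquad\sum\nolimits_T z_T\,b(T)>0.
\]
All conditions but the last define a rational polyhedral cone, which has integral generators.
So we may take $z$ integral.

A \emph{move} is a pair $(Y,X)\in\cT^2$.
Its \emph{effect} is the vector $\mathbf 1_X-\mathbf 1_Y\in\mathbb{Z}^{p+q}$, and its \emph{gain} is $b(X)-b(Y)$.
A list of moves is \emph{admissible} if every partial sum of its effects is nonnegative.

Take $-z_T$ copies of each $T$ with $z_T<0$ as first entries, and $z_T$ copies of each $T$ with $z_T>0$ as second entries.
Pair them within classes.
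This gives a list $Q$ of, say, $h$ moves.
Each of their effects is supported on $R$, their total effect is nonnegative, and their total gain is positive.

There is also an admissible list $P$ whose total effect is at least $1$ on every coordinate of $R$.
To build it, follow the construction of $R$ from $\emptyset$, starting with the empty list.
Suppose that $P'$ works for the current set $R'$ and that $Y\setminus X\subseteq R'$.
Then two copies of $P'$ followed by $(Y,X)$ work for $R'\cup(X\setminus Y)$.

Now take $h$ copies of $P$ followed by $M$ copies of $Q$.
This list is admissible, since each copy of $Q$ starts with a partial sum of at least $h$ on every coordinate of $R$.
For large $M$ its total gain is positive.
Write it as $(Y_1,X_1),\dots,(Y_n,X_n)$.

Let $\eta>0$ and $v_k\coloneqq1+\eta(n-k)$.
For each $k$, create an item $y(k)$ of extended type $Y_k$ and utility $1+\eta(n+1-k)$, and an item $x(k)$ of extended type $X_k$ and utility $1$.
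Then $y$ is the only optimal ranking.
By admissibility, every $\cK(L)$ that contains $y$ also contains $x$.
As $\eta\to0$, the difference $\cW(x,v,\hat w)-\cW(y,v,\hat w)$ tends to the total gain.
So for small $\eta$ the ranking $y$ is not an outcome of any $L$, and (i) fails.\qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{sec:prooflog}

\begin{lemma}\label{lem:berger}
Under the Berger labeling, the extended types form an antichain.
If $L$ consists of the prefix counts of a ranking $y$, then $\cK(L)$ is the set of rankings with the same sequence of types as $y$.
\end{lemma}

\begin{proof}
Suppose that $\overline Y\subseteq\overline X$.
Then $Y\subseteq X$, and comparing binary digits gives $p-|Y|\le p-|X|$. So $X=Y$.
Next, suppose that $x\in\cK(L)$ has the same types as $y$ before position $k$.
By the constraints at $k$, the extended type of $x(k)$ contains that of $y(k)$, so the two are equal.
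The converse inclusion is immediate.
\end{proof}

\paragraph{Proof of part (a).}
The Berger labeling has $\lceil\log_2(p+1)\rceil$ auxiliary groups.
It is exact by Lemma~\ref{lem:berger} and Theorem~\ref{thm:char}.
For $p=2$, adding $G_1\cup G_2$ gives condition (iii), and Section~\ref{sec:examples} shows that one group is needed.

Now let $p\ge3$, and suppose that some labeling with $2^q\le p$ is exact.
Let $r\coloneqq|R|$, and let $C$ be the number of classes.
The $2^p$ functions $\overline T\mapsto\ind[T\subseteq[p]\setminus B]$, for $B\subseteq[p]$, are linearly independent, since the inclusion matrix is unitriangular.
By (iii), they lie in the span of the $C$ class indicators and the $r$ functions $\ind[s\in\overline T]$ with $s\in R$.
A class is determined by a subset of $[p+q]\setminus R$. Hence
\begin{equation}\label{eq:dim}
2^p\ \le\ C+r\ \le\ 2^{p+q-r}+r.
\end{equation}
The right side is convex in $r$.
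On the range $q+1\le r\le p+q$ it is therefore at most $\max\{2^{p-1}+q+1,\ p+q+1\}$.
This is less than $2^p$, because $q+1\le2^q\le p<2^{p-1}$.
We conclude that $r\le q<p$.

For each $s\in[p]$ consider the chain
\[
\emptyset\subset\{s\}\subset\{s,s+1\}\subset\dots\subset[p],
\]
with addition modulo $p$.
These $p$ chains share only $\emptyset$ and $[p]$.
Each has $p+1>2^q$ members, so it contains two types $Y\subsetneq X$ with the same label.
By \eqref{eq:closure}, $X\setminus Y\subseteq R$, so $\overline X$ and $\overline Y$ are in the same class.
Since $r<p$, the pair is not $(\emptyset,[p])$.
From each of the $p$ pairs, delete one member other than $\emptyset$ and $[p]$.
This deletes $p$ distinct types, and each of them has a partner in its class that is not deleted.
Thus $C\le2^p-p$, which contradicts \eqref{eq:dim} because $r<p$.\qed

\paragraph{Proof of part (b).}
Add the $2^p-p-1$ groups $\bigcup_{s\in B}G_s$ with $|B|\ge2$.
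For $B\subseteq[p]$ put $\lambda_B\coloneqq\prod_{s\in B}(1-\beta_s)\prod_{s\notin B}\beta_s\ge0$. Then
\[
b(T)+\sum\nolimits_{B\ne\emptyset}\lambda_B\,\ind[T\cap B\ne\emptyset]=1\qquad\text{for all }T\subseteq[p].
\]
So the constraints $L^\star_{ns}$ alone give \eqref{eq:price} and \eqref{eq:gap} for $k=n$, and all their outcomes are optimal.

Conversely, let $1+p+q<2^p$.
There is a nonzero integer vector $(z_T)_{T\subseteq[p]}$ that is orthogonal to the constant function and to all $p+q$ group indicators.
The polynomial $\sum_Tz_Tb_\beta(T)$ is nonzero.
After negating $z$ if necessary, it is positive at some $\beta\in(0,1)^p$.
Create $-z_T$ items of type $T$ and utility $1+\eta$ when $z_T<0$, and $z_T$ items of type $T$ and utility $1$ when $z_T>0$.
The two sets of items have the same size, which we take as $n$, and the same count in every group.
Only the first set is optimal, and for small $\eta>0$ the second has larger observed utility.\qed

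\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proofthreshold}

\subsubsection{Notation}

Fix a labeling $c$ with $2^q\le\kappa p$, and put $\theta\coloneqq\sqrt\kappa$. Note that $\theta p\ge\kappa p\ge1$.
For $Y\subseteq[p]$, call $s\in[p]\setminus Y$ \emph{live for $Y$} if some $X\supseteq Y\cup\{s\}$ has $c(X)=c(Y)$.
Let $D(Y)$ be the set of elements of $[p]\setminus Y$ that are not live for $Y$.

A \emph{cell} is a nonempty family of the form
\[
\cA(Z,A,a)\coloneqq\{X\subseteq[p]:X\cap Z=A,\ c(X)=a\},
\]
where $A\subseteq Z\subseteq[p]$ and $a$ is a label.
There are at most $3^p2^q\le6^p$ cells.
Let $\eps\in(0,1/2)$ be a constant to be chosen later, and put
\[
\Lambda\coloneqq\ln(1/\beta_0),\qquad\delta\coloneqq\frac{\eps\,13^{-1/\eps}}{4e},\qquad\Delta\coloneqq\delta\Lambda p.
\]
Given weights $\omega\in(0,\Lambda)^p$, a member $Y$ of a cell $\cA$ is \emph{light in $\cA$} if $\omega(Y)\le\min_{X\in\cA}\omega(X)+\Delta$.

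\subsubsection{Useful propositions}

The first proposition finds many types that have many live elements.

\begin{proposition}\label{prop:live}
There is an integer $\ell$ with $|\ell-p/2|\le\theta p/2$ such that, for $d\coloneqq\lfloor\theta(p-\ell)\rfloor+1$, at least $\binom p\ell/(p+1)$ types $Y$ of size $\ell$ satisfy $|D(Y)|\le d$.
Also, $d\le p-\ell$.
\end{proposition}

\begin{proof}
Let $\emptyset=Y_0\subset\dots\subset Y_p=[p]$ be a uniformly random maximal chain.
If the element added to $Y_\ell$ lies in $D(Y_\ell)$, then the label $c(Y_\ell)$ does not occur later in the chain.
The labels at such steps are therefore distinct, and they differ from $c([p])$.
So there are at most $2^q-1$ such steps. Taking expectations gives
\[
\sum_{\ell=0}^{p-1}\frac{\mathbb{E}|D(Y_\ell)|}{p-\ell}\ \le\ \theta^2p-1\ \le\ \theta\lfloor\theta p\rfloor.
\]
At least $\lfloor\theta p\rfloor\ge1$ integers satisfy $|\ell-p/2|\le\theta p/2$, and all lie strictly between $0$ and $p$.
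One of them has $\mathbb{E}|D(Y_\ell)|\le\theta(p-\ell)\le d$.
Since $\theta<1$, we have $d\le p-\ell$.
By Markov's inequality, $\Pr[|D(Y_\ell)|\le d]\ge1/(d+1)\ge1/(p+1)$.
Finally, $Y_\ell$ is uniform among the sets of size $\ell$.
\end{proof}

A family \emph{shatters} $S$ if every subset of $S$ equals $X\cap S$ for some member $X$.
The Sauer--Shelah lemma~\cite{Sauer72,Shelah72} states that a family of subsets of $[p]$ that shatters no set of size $t$ has at most $\sum_{i<t}\binom pi$ members.

\begin{proposition}\label{prop:iso}
There is $\omega\in(0,\Lambda)^p$ for which every cell has at most $2^{H(\eps)p}$ light members.
\end{proposition}

\begin{proof}
Draw $\omega$ uniformly from $(0,\Lambda)^p$, and let $t\coloneqq\lceil\eps p\rceil$.
Fix a cell $\cA$ and a set $S$ of size $t$.
We bound the probability that the light members of $\cA$ shatter $S$.
We may assume that $\cA$ itself shatters $S$.
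Condition on the weights outside $S$, and for $U\subseteq S$ define
\[
g(U)\coloneqq\min\{\omega(X\setminus S):X\in\cA,\ X\cap S=U\}.
\]
The function $g$ does not depend on the weights in $S$.
If the light members shatter $S$, then all the numbers $g(U)+\omega(U)$ lie in an interval of length $\Delta$.

Suppose that this holds for two vectors $\omega,\omega'$ that agree outside $S$.
Let $U\coloneqq\{s\in S:\omega_s>\omega'_s\}$ and $U'\coloneqq S\setminus U$. Then
\[
g(U)+\omega(U)-g(U')-\omega(U')\le\Delta,\qquad g(U')+\omega'(U')-g(U)-\omega'(U)\le\Delta.
\]
Adding these gives $\|\omega-\omega'\|_1\le2\Delta$.
So the weights on $S$ for which the event occurs lie in an $\ell_1$-ball of radius $2\Delta$, whose volume is $(4\Delta)^t/t!$.
The event therefore has probability at most
\[
\frac{(4\Delta/\Lambda)^t}{t!}\le\Big(\frac{4e\delta p}{t}\Big)^t\le13^{-t/\eps}\le13^{-p}.
\]
There are at most $12^p$ pairs $(\cA,S)$, so some $\omega$ avoids all these events.
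For this $\omega$, every cell has at most $\sum_{i\le\eps p}\binom pi\le2^{H(\eps)p}$ light members.
\end{proof}

\subsubsection{Proof}

\paragraph{The instance.}
Take $\ell$ and $d$ from Proposition~\ref{prop:live}, and $\omega$ from Proposition~\ref{prop:iso}.
Set $\beta_s\coloneqq e^{-\omega_s}\in(\beta_0,1)$, so that $b(T)=e^{-\omega(T)}$.
The weight of every type lies in $[0,\Lambda p]$.
By the pigeonhole principle, there is a family $\cV$ of types $Y$ with $|Y|=\ell$ and $|D(Y)|\le d$ whose weights lie in an interval of length $\Delta/2$, and such that
\begin{equation}\label{eq:V}
|\cV|\ \ge\ \frac{\binom p\ell}{(p+1)\lceil2/\delta\rceil}.
\end{equation}
Put $u\coloneqq2(p+1)e^{-\Delta/2}$, which is less than $1$ for large $p$.
Let $N$ be a large integer, and let $n\coloneqq N|\cV|$.
Create $N$ \emph{strong} items of utility $1$ for each type in $\cV$.
Create $n$ \emph{weak} items of utility $u$ for each of the $2^p$ types.
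The optimal latent utility is $\sum_kv_k\ge nv_n$.
Both the constant discount and DCG satisfy
\begin{equation}\label{eq:disc}
v_1\le v_n\log_2(n+1),\qquad\qquad v_k\le2v_n\quad\text{for }k\ge\sqrt n.
\end{equation}

\paragraph{Which strong items can be ranked.}
Let $\tilde x$ be an outcome of some $L$.
Scan its strong items at positions $k\ge\sqrt n$ from top to bottom, maintaining a set $F\subseteq[p]$ that is initially empty.
If the type of the current item has a live element outside $F$, add one such element $s$ to $F$ and call the item the \emph{donor for $s$}.
Otherwise call the item \emph{ordinary}, and assign to it the current set $Z\coloneqq[p]\setminus F$.
There are at most $p$ donors, and at most $p+1$ different sets $Z$ are assigned.

\begin{lemma}\label{lem:exchange}
If an ordinary item has type $Y$ and is assigned $Z$, then $|Z\setminus Y|\le d$, and $Y$ is light in the cell $\cA(Z,Y\cap Z,c(Y))$.
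\end{lemma}

\begin{proof}
When the item is scanned, all live elements for $Y$ are in $F$.
So $Z\setminus Y\subseteq D(Y)$, which gives the first claim.

Suppose that $Y$ is not light.
Then there is a type $X$ with $c(X)=c(Y)$, $Y\setminus X\subseteq F$, and $\omega(X)<\omega(Y)-\Delta$.
Replace the ordinary item by an unranked weak item of type $X$.
For each $s\in Y\setminus X$, let $Y_s$ be the type of the donor for $s$.
Since $s$ is live for $Y_s$, some type $X_s\supseteq Y_s\cup\{s\}$ has $c(X_s)=c(Y_s)$.
Replace that donor by an unranked weak item of type $X_s$.
Enough weak items are available: if $h$ strong items are replaced, then $\tilde x$ contains at most $n-h$ weak items, so at least $h$ of each type are unranked.

The new ranking lies in $\cK(L)$.
No label has changed, so the counts of the auxiliary groups are as before.
Replacing a donor lowers no count.
Replacing the ordinary item loses one member of each $G_s$ with $s\in Y\setminus X$, but $G_s$ has gained a member at the earlier position of its donor.

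Every $Y'\in\cV$ has $\omega(X)<\omega(Y')-\Delta/2$, and so $u\,b(X)>2(p+1)\,b(Y')$.
At most $p+1$ strong items were removed.
By \eqref{eq:disc}, they contributed at most $2(p+1)v_n\max_{Y'\in\cV}b(Y')$ to the observed utility.
The new item of type $X$ contributes at least $v_nu\,b(X)$, which is larger.
This contradicts the choice of $\tilde x$.
\end{proof}

\paragraph{Counting types.}
Fix one of the assigned sets $Z$.
The type $Y$ of an ordinary item assigned $Z$ has $|Z\cap Y|\le\ell$ and $|Z\setminus Y|\le d$.
For each value of $|Z\setminus Y|$, there are thus at most $\binom{\ell+d}{d}$ possibilities for $Y\cap Z$.
There are at most $p$ possibilities for $c(Y)$.
These choices determine a cell, in which $Y$ is one of at most $2^{H(\eps)p}$ light members.
Summing over $Z$, the ordinary items have at most
\[
M\coloneqq(p+1)^3\binom{\ell+d}{d}2^{H(\eps)p}
\]
different types.
So at most $p+NM$ strong items appear at positions $k\ge\sqrt n$.

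We now bound separately the contributions of the weak items, the positions before $\sqrt n$, and the remaining strong items.
By \eqref{eq:disc},
\[
\frac{\cW(\tilde x,v,w)}{\cW(x^\star,v,w)}\le u+\frac{\log_2(n+1)}{\sqrt n}+\frac{2p}{n}+\frac{2M}{|\cV|}.
\]
Choose $N$ so that the two middle terms sum to at most $2^{-p}$.
By \eqref{eq:V},
\begin{equation}\label{eq:final}
\frac{\cW(\tilde x,v,w)}{\cW(x^\star,v,w)}\le2(p+1)e^{-\delta\Lambda p/2}+2^{-p}+2\lceil2/\delta\rceil(p+1)^4\,2^{H(\eps)p}\,\frac{\binom{\ell+d}{d}}{\binom p\ell}.
\end{equation}

\paragraph{Choosing the constants.}
The last fraction is the probability that a random $\ell$-subset of $[p]$ avoids a fixed set of size $p-\ell-d$.
This size is at least $(1-\theta)(p-\ell)-1$, and $\ell(p-\ell)\ge(1-\theta^2)p^2/4$. Hence
\[
\frac{\binom{\ell+d}{d}}{\binom p\ell}\le\Big(1-\frac\ell p\Big)^{p-\ell-d}\le\exp\Big(1-\frac{(1-\theta)(1-\theta^2)}{4}\,p\Big).
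\]
Choose $\eps$ with $H(\eps)\ln2<(1-\theta)(1-\theta^2)/4$.
Then all three terms of \eqref{eq:final} decay exponentially in $p$, at rates that depend only on $\kappa$ and $\beta_0$.
This proves the first assertion.

For the second, fix $\gamma<1$ and suppose that $\theta\le1/4$.
Since $d\le\theta p+1\le2\theta p$, the standard entropy bounds give
\[
\binom{\ell+d}{d}\le\binom pd\le2^{H(2\theta)p},\qquad\qquad\binom p\ell\ge\frac{2^{H((1-\theta)/2)p}}{p+1}.
\]
Choose $\kappa$ and $\eps$ so small that $H((1-\theta)/2)-H(2\theta)-H(\eps)>\gamma$.
Then choose $\beta_0$ so small that $\delta\Lambda/2\ge\ln2$.
The right side of \eqref{eq:final} is now at most $2^{-\gamma p}$ for large $p$.\qed

\begin{remark}\label{rem:iid}
\textbf{(Independent utilities).}
Take $n$ items of each type, and $Nn^2$ more of each type in $\cV$.
Let each utility independently equal $1$ with probability $n^{-2}$, and $u$ otherwise.
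With probability tending to $1$ as $N\to\infty$, each type in $\cV$ has between $N/2$ and $2N$ strong items, no other type has any, and every type has at least $n$ weak items.
Lemma~\ref{lem:exchange} then applies unchanged.
The bound on the number of ranked strong items at most doubles, and the optimal utility is at least $\frac12\sum_kv_k$.
So \eqref{eq:final} holds up to a factor of $4$, even if $L$ is chosen after the draw.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:partial}}

Let $p'\coloneqq2^q-1$, and use the Berger labeling of the first $p'$ groups.
Partition the items of $x^\star$ according to $T_i\setminus[p']$.
Some part, say the one with $T_i\setminus[p']=S$, contributes at least a $2^{-(p-p')}$ fraction of $\cW(x^\star,v,w)$.
List its items in the same order as $y(1),\dots,y(h)$.
Moving them to the first $h$ positions does not reduce their contribution.
Let $L$ consist of the prefix counts of $y$ for $k\le h$, and of zeros for $k>h$.

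For $A\subseteq[p']$, the \emph{pool} of $A$ is the set of items $i$ with $T_i\cap[p']=A$ and $T_i\supseteq S$.
The argument of Lemma~\ref{lem:berger} shows that $x\in\cK(L)$ if and only if $x(k)$ and $y(k)$ are in the same pool for every $k\le h$.

Let $\tilde x$ be an outcome, and regard unranked items as coming last, with discount $0$.
Suppose that an item at a position $k\le h$ precedes an item of the same pool with larger observed utility.
Exchanging them preserves feasibility, so their discounts must be equal.
The exchange therefore changes neither the observed nor the latent utility.
After finitely many such exchanges, the $j$-th position allotted to each pool holds an item with the $j$-th largest observed utility in that pool.

The items of $y$ in one pool have the same type and appear in nonincreasing order of utility.
Hence $\hat w_{\tilde x(k)}\ge\hat w_{y(k)}$ for all $k\le h$.
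The type of $\tilde x(k)$ contains that of $y(k)$, so $w_{\tilde x(k)}\ge w_{y(k)}$ as well. Therefore
\[
\cW(\tilde x,v,w)\ \ge\ \sum\nolimits_{k\le h}v_kw_{y(k)}\ \ge\ 2^{-(p+1-2^q)}\,\cW(x^\star,v,w).\qquad\qed
\]

\end{document}
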